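# A short proof of rate adaptation in Bayesian independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen, Ning and Yuan (2016) obtained an adaptive, almost sure posterior contraction rate for independent component analysis with unknown blocks and random spline priors. We give a short direct proof, with the same rate and the same logarithmic factor. It consists of one perturbation estimate and Markov's inequality, and its only outside input is textbook spline theory. Three of the original hypotheses turn out to be unnecessary. We also make explicit a condition on the link function, and show that the statement is false if this condition is omitted.

**Keywords and phrases:** Adaptive estimation, B-splines, independent component analysis, likelihood ratio, posterior contraction rate.

## 1. Introduction

In independent component analysis (ICA), one observes independent copies of a random vector $X\in\mathbb R^d$ and looks for a matrix $A$ such that
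$$S=AX$$
has independent coordinates. Block ICA asks only that the coordinates split into independent groups. The matrix, the groups and their densities are all unknown.

Shen, Ning and Yuan (2016), henceforth SNY, placed priors on these three objects. Their main result, Theorem 1, concerns random series priors. It says that the posterior for the joint density contracts, up to a logarithm, at the minimax rate of the hardest single block. Their proof verifies the conditions of the general theorems of Ghosal, Ghosh and van der Vaart (2000) and Ghosal and van der Vaart (2001), which rest on the existence of tests against Hellinger balls. It also imports an entropy bound from Shen and Ghosal (2016) and a comparison of divergences from Ghosal and van der Vaart (2007). We know of no later proof.

Our proof uses none of these results. We show that a polynomially small change in the parameters moves the density by at most a function of integral $n^{-4}$. This one estimate controls both halves of Bayes' formula. It reduces the denominator to the likelihood of a single spline approximant, and the main part of the numerator to finitely many products. The required moments of these products factor over the observations.

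The probabilistic devices are classical. Taking square roots of upper brackets goes back at least to Wong and Shen (1995). Barron, Schervish and Wasserman (1999) used it for posteriors, together with the removal of sets of exponentially small prior mass. Walker, Lijoi and Prünster (2007) and Xing (2008) gave general rate theorems without tests, and our negative-moment bound is in the spirit of Xing's Lemma 1. The truncation levels follow Shen and Ghosal (2015) and SNY. Our contribution is the reduction of the ICA problem to the single estimate above.

Section 2 describes the model and the prior, Section 3 states the results, and Section 4 comments on them. The Appendix contains the proofs.

## 2. Method

### 2.1. Statistical setting

For each nonempty $I\subset\{1,\dots,d\}$, fix a compact box $D_I\subset\mathbb R^{|I|}$, for example the unit cube. A partition $\mathcal I=\{I_1,\dots,I_t\}$, a matrix $A$, and densities $g_i$ on $D_{I_i}$, extended by zero, determine
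$$p(x)=|\det A|\prod_{i=1}^t g_i\big((Ax)_{I_i}\big). \tag{1}$$
The observations $X_1,X_2,\dots$ are i.i.d. with density $p_0$. Given a prior $\Pi$, the posterior is
$$\Pi_n(F)=\frac{\int_F L_n\,d\Pi}{\int L_n\,d\Pi},\qquad L_n=\prod_{j=1}^n\frac{p}{p_0}(X_j).$$
We write $d_H^2(p_0,p)=\int(\sqrt{p_0}-\sqrt p)^2$. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry.

### 2.2. Prior construction

The prior is that of SNY.

**(A1) Partition.** The partition $\mathcal I$ is uniformly distributed.

**(A2) Mixing matrix.** Independently of the other parameters, $A$ has a law $\Pi_A$. Both of SNY's choices, i.i.d. entries and i.i.d. normalized rows, are allowed.

**(A3) Random series.** Given $\mathcal I$, the block densities are independent. For a block $I$ of size $m$, draw an integer $J$ whose law satisfies
$$e^{-c_2j(\log j)^{\kappa_1}}\le\Pi(J=j)\le e^{-c_2'j(\log j)^{\kappa_2}}\quad\text{for large }j, \tag{2}$$
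where $c_2,c_2'>0$ and $0\le\kappa_2\le\kappa_1\le1$. Let $(B_j)$ be the tensor-product B-spline basis of order $q$ on $D_I$, with equally spaced knots and $\max(q,\lfloor J^{1/m}\rfloor)$ functions per direction. The density has one of two forms:

- *Link form:* $g\propto\Psi(\sum_j\theta_jB_j)$, where $\Psi$ is a fixed smooth, monotone, nonnegative function. Every real vector $\theta$ is admissible.
- *Mixture form:* $g=\sum_j\theta_jB_j/\int B_j$. The admissible $\theta$ are the probability vectors. This is the identity link used in SNY's simulations.

For every $H$ there is $c_3>0$ such that, for all admissible $\theta_0$ with $\|\theta_0\|_\infty\le H$,
$$\Pi(\|\theta-\theta_0\|_\infty\le\delta\mid J)\ge(\delta/J)^{c_3J},\qquad 0<\delta\le1/2. \tag{3}$$
For some $c_3',\kappa_3>0$ and all large $u$,
$$\Pi(\|\theta\|_\infty>u\mid J)\le Je^{-c_3'u^{\kappa_3}}. \tag{4}$$
Conditions (2)–(4) follow from SNY's (7)–(9), with (8) read uniformly over bounded $\theta_0$, as in their proof.

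## 3. Main results

### 3.1. Conditions on the true density and the link

**(B1)** The density $p_0$ has the form (1), with a partition $\mathcal I_0=\{I_1^0,\dots,I^0_{t_0}\}$, a nonsingular matrix $A_0$, and densities $g_i^0$. Put $d_i=|I_i^0|$.

**(C1)** Each $g_i^0$ belongs to the Hölder class $\mathcal C^{\alpha_i}(D_{I_i^0})$, where $0<\alpha_i\le q$.

**(C2)** The density $p_0$ is bounded away from zero on the compact set $K=\{x:(A_0x)_{I_i^0}\in D_{I_i^0}\text{ for all }i\}$. Hence each $g_i^0$ is bounded away from zero on its box.

**(C3)** For some $c_1>0$ and all small $\delta>0$, we have $\Pi_A(\|A-A_0\|_\infty\le\delta)\ge\delta^{c_1}$.

Condition (C3) is the small-ball bound that SNY draw from their (5) and (C3). They leave the spline domains unnamed, but their uniform approximation step requires the domain of each true block to be the support of $g_i^0$, as it is here. Their normalization to $[0,1]^d$ may be imposed on the sources or on $K$, and both cases are included.

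For the link form only, we also assume the following.

**(L)** Each $g_i^0$ is proportional to $\Psi\circ w_i$ for some $w_i\in\mathcal C^{\alpha_i}$. Moreover, $\Psi>0$ and $|(\log\Psi)'(u)|\le c(1+|u|)^c$ for some $c$.

The first half of (L) is used in SNY's proof, and it is automatic when $\inf\Psi=0$ and $\Psi'$ never vanishes. The second half is weaker than the Lipschitz condition on $\log\Psi$ in Corollary 1 of Shen and Ghosal (2015), which treats this prior for a single density. The exponential, logistic, probit and softplus links satisfy both halves. SNY do not list (L), but Proposition 1 below shows that their statement needs a condition of this kind.

### 3.2. Posterior contraction rate for random series priors

Define
$$\epsilon_n=\max_{i\le t_0}\Big(\frac{\log n}{n}\Big)^{\alpha_i/(2\alpha_i+d_i)}(\log n)^{(1-\kappa_2)/2},$$
$$J_n=\Big\lceil\max_{i\le t_0}\Big(\frac n{\log n}\Big)^{d_i/(2\alpha_i+d_i)}\Big\rceil,\qquad s_n=J_n\log n.$$

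**Theorem 1.** *Let the prior satisfy (A1)–(A3). Assume (B1), (C1)–(C3) and, for the link form, (L). Then there is a constant $M$ such that, almost surely, for all large $n$,*
$$\Pi_n\{p:d_H(p_0,p)>M\epsilon_n\}\le e^{-s_n}.$$
*In particular, $\Pi_n\{p:d_H(p_0,p)\le M_n\epsilon_n\}\to1$ almost surely for every $M_n\to\infty$.*

The last assertion is the conclusion of SNY's Theorem 1, with their transformation $\mathcal T_0$ equal to the identity. Their identifiability conditions (B2) and (B3), and their tail condition on $\Pi_A$, are not needed.

The next result explains the presence of (L). It plays no part in the proof of Theorem 1.

**Proposition 1.** *Without the bound on $(\log\Psi)'$ in (L), both assertions of Theorem 1 can fail. This can happen even when all of SNY's stated hypotheses hold, $\Psi$ is positive, strictly increasing and Lipschitz, and $\Psi^{-1}\circ g_i^0$ is smooth.*

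## 4. Discussion

Moving $A$ moves the support of (1). Nearby matrices can therefore give densities that are far apart in supremum norm and have infinite Kullback–Leibler divergence. Our proof needs only that the affected region has small mass. The factor $|\det A|$ makes this bound uniform, even near singular matrices.

SNY also state a separate theorem for Dirichlet mixtures of normal densities, under different hypotheses. We do not treat that prior here.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Throughout, $n$ is large, and "eventually" means "almost surely, for all large $n$". Markov's inequality and the Borel–Cantelli lemma give
$$W_n\ge0\quad\Longrightarrow\quad W_n\le n^2\,\mathbb EW_n\ \text{ eventually}. \tag{5}$$

We use two standard facts about the basis in (A3); see de Boor (2001) and Schumaker (2007, Chapter 12).

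**(S1)** There are at most $CJ$ functions $B_j$. They are nonnegative, sum to one, have integrals at least $c/J$, and are $CJ$-Lipschitz on each knot cell.

**(S2)** If $w\in\mathcal C^\alpha(D_I)$ with $0<\alpha\le q$ and $|I|=m$, there is $\theta$ with $\sup|w-\sum_j\theta_jB_j|\le CJ^{-\alpha/m}$. Each $\theta_j$ can be taken within $CJ^{-\min(\alpha,1)/m}$ of a value of $w$. (These are the coefficients of the usual local quasi-interpolant.)

Write $\omega=(\mathcal I,(J_i),A,(\theta_i))$ for an admissible parameter and $p_\omega$ for the corresponding function (1). Call $(\mathcal I,(J_i))$ its *model*. Put $a=\max(1,1/\kappa_3)$, and let $\Omega_n$ be the set on which $\|A\|_\infty$, all $J_i$ and all $\|\theta_i\|_\infty$ are at most $n^a$. Two parameters are *$\delta$-close* if they have the same model and their real coordinates differ by at most $\delta$.

**Lemma 1.** *There is a constant $b$ with the following property. For each $\omega\in\Omega_n$ there is a measurable function $r_\omega\ge0$ with $\int_Kr_\omega\le n^{-4}$ such that*
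$$|p_{\omega'}-p_\omega|\le r_\omega\quad\text{on }K$$
*for every $\omega'\in\Omega_n$ that is $n^{-b}$-close to $\omega$.*

*Proof.* Write $p_\omega(x)=|\det A|\,G_\theta(Ax)$, where $G_\theta$ is the product of the block densities. The knot hyperplanes, including those through the faces of the boxes, number at most $n^C$ and cut $\mathbb R^d$ into cells. We claim that on $\Omega_n$ the function $G_\theta(y)$ is at most $n^C$, and is $n^C$-Lipschitz in $(\theta,y)$ while $y$ stays in one cell.

It suffices to check this for one factor $g$ on its box. For the mixture form it follows from (S1). For the link form, the spline takes values in $[-n^a,n^a]$, so $\log\Psi(\sum_j\theta_jB_j(y))$ is $n^C$-Lipschitz by (S1) and (L). The same then holds for the logarithm of the normalizing integral, and hence for $\log g$. For each $y$ we thus have $g\ge g(y)/e$ on a set of volume at least $n^{-C}$. Since $\int g=1$, this gives $g\le n^C$, and so $g$ is $n^C$-Lipschitz too.

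Now let $\omega'$ be $\delta$-close to $\omega$, and let $x\in K$. Then
$$\|A'x-Ax\|_\infty\le C\delta,\qquad|\det A|\le n^C,\qquad|\det A'-\det A|\le n^C\delta.$$
Let $T$ be the set of points within $C\delta$ of a knot hyperplane. Unless $Ax\in T$, the points $Ax$ and $A'x$ lie in the same cell. Therefore
$$|p_{\omega'}(x)-p_\omega(x)|\le n^C\big\{\delta+|\det A|\,\mathbf 1_T(Ax)\big\}=:r_\omega(x).$$
Since $AK\subset[-n^C,n^C]^d$,
$$\int_K|\det A|\,\mathbf 1_T(Ax)\,dx=\operatorname{vol}(T\cap AK)\le n^C\delta.$$
Thus $\int_Kr_\omega\le n^C\delta$, with $C$ independent of $\delta$ and $\omega$. Take $b=C+4$. $\square$

*Proof of Theorem 1.* Put $\delta=n^{-b}$ and $\eta_n=(s_n/n)^{1/2}$. The definitions give
$$J_n^{-\alpha_i/d_i}\le\eta_n\to0,\qquad \log J_n\asymp\log n,\qquad n\epsilon_n^2\asymp s_n(\log n)^{1-\kappa_2}.$$

*Step 1: the denominator.* Apply (S2) with $J=J_n$, to $w_i$ for the link form and to $g_i^0$ for the mixture form. In the first case the coefficients are bounded and $\log\Psi$ is locally Lipschitz. In the second case the coefficients are positive, by (C2). After normalization, both cases give bounded admissible vectors $\theta_i^*$ whose densities equal $g_i^0\{1+O(\eta_n)\}$ uniformly.

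Let $\omega^*=(\mathcal I_0,(J_n,\dots,J_n),A_0,(\theta_i^*))$ and $p_*=p_{\omega^*}$. Then $p_*$ is a density on $K$, and $p_*/p_0=1+O(\eta_n)$ there. Hence
$$\mathbb E\frac1{L_n(\omega^*)}=\Big(1+\int_K\frac{(p_0-p_*)^2}{p_*}\Big)^n\le e^{Cs_n},\qquad \mathbb E\sum_{j=1}^n\frac{r_{\omega^*}}{p_*}(X_j)\le2n^{-3}.$$
By (5), eventually $L_n(\omega^*)\ge e^{-Cs_n}$ and the sum is at most $1/2$. Every $\omega$ that is $\delta$-close to $\omega^*$ lies in $\Omega_n$, and so by Lemma 1 it then satisfies
$$L_n(\omega)\ge L_n(\omega^*)\prod_{j=1}^n\Big(1-\frac{r_{\omega^*}}{p_*}(X_j)\Big)\ge\frac12L_n(\omega^*).$$
By (A1), (C3), (2) and (3), these $\omega$ have prior mass at least
$$c\,\delta^{c_1}\big\{e^{-c_2J_n\log n}(\delta/J_n)^{c_3J_n}\big\}^{t_0}\ge e^{-Cs_n}.$$
Consequently, for some constant $c_0$,
$$\int L_n\,d\Pi\ge e^{-c_0s_n}\quad\text{eventually}. \tag{6}$$

*Step 2: large parameters.* For a constant $C_0\ge1$, put $\bar J_n=C_0s_n/(\log n)^{\kappa_2}$, so that $J_n\le\bar J_n\le n$. Let $\Lambda_n$ be the set on which some $J_i>\bar J_n$ or some $\|\theta_i\|_\infty>n^a$. Since $\mathbb EL_n\le1$, conditions (2) and (4) give
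$$\mathbb E\int_{\Lambda_n}L_n\,d\Pi\le\Pi(\Lambda_n)\le Ce^{-cC_0s_n}+dn\,e^{-c_3'n},$$
with $c$ independent of $C_0$. Recall that $s_n=o(n)$. Fixing $C_0$ large and using (5), we obtain
$$\int_{\Lambda_n}L_n\,d\Pi\le e^{-(c_0+2)s_n}\quad\text{eventually}. \tag{7}$$

Large matrices contribute nothing. Indeed, $L_n>0$ forces $AX_1,\dots,AX_d$ into a fixed bounded set, and $X_1,\dots,X_d$ are almost surely linearly independent. So eventually $L_n$ vanishes wherever $\|A\|_\infty>n^a$.

*Step 3: distant densities.* It remains to treat
$$F_n=\{\omega\in\Omega_n\setminus\Lambda_n:d_H(p_0,p_\omega)>M\epsilon_n\}.$$
This set involves at most $C\bar J_n^d$ models, each with at most $C\bar J_n$ real coordinates in $[-n^a,n^a]$. Cut their ranges into cubes of side at most $\delta$. There are at most $n^{C\bar J_n}\le e^{C_1n\epsilon_n^2}$ cubes in all, with $C_1$ independent of $M$.

From each cube that meets $F_n$, choose one $\omega\in F_n$. By Lemma 1, on the part of $F_n$ in that cube, $L_n$ is at most
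$$U_\omega=\prod_{j=1}^n\frac{p_\omega+r_\omega}{p_0}(X_j).$$
We have $\int\sqrt{p_0p_\omega}\le1-M^2\epsilon_n^2/2$, and $\int_K\sqrt{p_0r_\omega}\le n^{-2}$ by the Cauchy–Schwarz inequality. Therefore
$$\mathbb E\sqrt{U_\omega}\le\big(1-M^2\epsilon_n^2/2+n^{-2}\big)^n\le e^{1-M^2n\epsilon_n^2/2}.$$
Apply (5) to the sum of $\sqrt{U_\omega}$ over the chosen points. Since $n\epsilon_n^2\ge cs_n$, for a large enough constant $M$ we get, eventually,
$$\sup_{F_n}L_n\le\Big(\sum_\omega\sqrt{U_\omega}\Big)^2\le n^4e^{2-(M^2-2C_1)n\epsilon_n^2}\le e^{-(c_0+2)s_n}. \tag{8}$$
Adding (7) and (8) and dividing by (6) gives, eventually,
$$\Pi_n\{d_H(p_0,p)>M\epsilon_n\}\le2e^{-2s_n}\le e^{-s_n}.\qquad\square$$

*Proof of Proposition 1.* We build into $\Psi$ a family of alternatives that the data cannot detect, using the random-sign construction from minimax testing (Ingster and Suslina, 2003). Take $d=1$, the box $[0,1]$, $A=1$, $q=\alpha_1=4$, $p_0(x)=\frac12+x$ and $\Pi(J=j)=2^{-j}$. Let $V_n$ be the Hellinger ball about $p_0$ of radius $\epsilon_n\log n\le n^{-4/9}(\log n)^2$.

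*The alternatives.* Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $|\phi'|\le\frac12$. For $N=\lceil n^{3/7}\rceil$ and $\sigma\in\{-1,1\}^N$, put
$$f_\sigma(x)=p_0(x)+N^{-1}\sum_{j=1}^N\sigma_j\phi(Nx-j+1).$$
These are positive densities with $f_\sigma'\ge\frac12$ and $d_H(p_0,f_\sigma)\ge c/N$. They lie outside $V_n$ for large $n$, because $3/7<4/9$. Their average likelihood ratio $\bar L_n$ has mean one. With $a_j=N^{-2}\int\phi(Nx-j+1)^2/p_0(x)\,dx\le N^{-3}$,
$$\mathbb E\bar L_n^2=2^{-N}\sum_\sigma\Big(1+\sum_j\sigma_ja_j\Big)^n\le\prod_j\cosh(na_j)\le e^{n^2N^{-5}/2}\to1.$$
So $\bar L_n\to1$ in probability.

*The prior.* Given $J\ne4$, let $\theta$ be standard normal. Given $J=4$, let its law be an equal mixture of the standard normal law and $\sum_{l\ge1}v_l\nu_l$. Here $v_l=1/\{(e-1)\,l!\}$, and $\nu_l$ is a law on $(-l-1,-l)^4$ chosen below. Conditions (3) and (4) hold for every such choice.

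*The link.* Set $\Psi(u)=\log(1+e^u)$ for $u\ge-1$. Then $\Psi(-1)<\frac12$, and $\Psi^{-1}\circ p_0$ is smooth. Suppose that $\Psi$ has been defined on $[-l,\infty)$, with $\Psi>0$ and $0<\Psi'<1$, and that $\nu_1,\dots,\nu_{l-1}$ charge only densities different from $p_0$.

The densities whose coefficients are all at least $-l$ are now determined, and this part of the prior has no atom at $p_0$. Indeed, $g(0)/g(1)$ is the ratio of the values of $\Psi$ at the first and last coefficients, which has no atom under the normal law. We can therefore choose $n_l\ge l$ so large that this part gives $V_{n_l}$ mass at most $v_l/l$, and that the alternatives $f_\sigma$ for $n=n_l$ lie outside $V_{n_l}$.

Choose increasing affine maps $h_\sigma$ from $[0,1]$ onto disjoint closed subintervals of $(-l-1,-l-\frac12)$. Extend $\Psi$ smoothly to $[-l-1,\infty)$, keeping $\Psi>0$ and $0<\Psi'<1$, so that $\Psi\circ h_\sigma=c_\sigma f_\sigma$. This is possible because $f_\sigma>0$, $f_\sigma'>0$ and $\Psi(-l)<\frac12$: take the constants $c_\sigma>0$ small, and decreasing fast enough from right to left. Let $\nu_l$ be uniform on the vectors $(h_\sigma(j/3))_{j=0}^3$. These are the coefficients of the $h_\sigma$ in the basis for $J=4$, which is the cubic Bernstein basis. Thus $\nu_l$ induces the uniform law on the $f_\sigma$, and the induction continues.

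*The posterior.* Adding the normal tails and the later $\nu_j$ to the mass bounded above gives
$$\Pi(V_{n_l})\le v_l/l+Ce^{-l^2/2}+\sum_{j>l}v_j=o(v_l).$$
The numerator of $\Pi_{n_l}(V_{n_l})$ therefore has mean $o(v_l)$, while its denominator is at least $2^{-5}v_l\bar L_{n_l}$. Hence $\Pi_{n_l}(V_{n_l})\to0$ in probability, and contraction fails with $M_n=\log n$. $\square$

## References

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. Springer.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

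Ghosal, S. and van der Vaart, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* **35** 697–723.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.* **42** 1194–1213.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* **22** 396–420.

Shen, W., Ning, J. and Yuan, Y. (2016). Rate-adaptive Bayesian independent component analysis. *Electron. J. Stat.* **10** 3247–3264.

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

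Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

Xing, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.
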